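\documentclass{amsart}
\usepackage{amsmath,amssymb}
\title{The Limits of Weak Strategy-Proofness in Voting Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section*{Introduction}

A society has to select one alternative from a finite set $X$, and it would like its members to have no reason to lie. Large conspiracies are hard to organize, so it is tempting to guard only against small ones. This paper asks when that makes a difference.

We use the model of Dasgupta and Maskin (2019) and Carlstein (2020), in which the voters form a continuum of measure one. A \textbf{domain} $U$ is a set of strict rankings of $X$. We display rankings as columns, or write them as words, so that $xyz$ means $x\succ y\succ z$. Both true and reported rankings lie in $U$. A domain is \textbf{rich} if every alternative is neither first nor last in some ranking.

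A \textbf{profile} $u$ gives the proportion $u(R)$ of voters who report each $R\in U$. Its \textbf{support} is the set of rankings of positive weight. A \textbf{voting rule} $F$ assigns to each profile either a winner in $X$ or a tie, $\varnothing$. Ties are nongeneric, which we make precise as follows:

\emph{Among the profiles with any given support, each alternative wins on an open set, and the union of these sets is dense.}

Profiles that have a winner are called \textbf{generic}. This convention is part of the definition of a voting rule in all of our results; we do not study tie-breaking. The axioms are these.

\textbf{Pareto} (P) - An alternative does not win if some other alternative is above it in every ranking of the support.

\textbf{Anonymity} (A) - The result depends only on the proportions $u(R)$. This is built into our notation.

\textbf{Neutrality} (N) - If a permutation $\sigma$ of $X$ carries every ranking in the support of $u$ into $U$, then $F(\sigma u)=\sigma F(u)$. (As in the two papers above, $\sigma$ need not preserve the whole domain.)

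A \textbf{manipulation} from $x$ to $y\neq x$ is a pair of profiles with $F(u)=x$ and $F(u')=y$, such that $u'(R)\ge u(R)$ for every $R$ that prefers $x$ to $y$. Its \textbf{size} is $\sum_R\max\{u(R)-u'(R),0\}$. This is the measure of the smallest coalition that can turn $u$ into $u'$, and all members of that coalition gain. We say that $F$ satisfies $\varepsilon$\textbf{-SP} if it has no manipulation of size at most $\varepsilon$.

\textbf{Strategy-Proofness} (SP) - There is no manipulation; that is, $1$-SP holds.

\textbf{Weak Strategy-Proofness} (WSP) - $\varepsilon$-SP holds for some $\varepsilon>0$.

The last axiom was suggested to Dasgupta and Maskin by Shengwu Li. Their characterization of majority rule, which assumes independence of irrelevant alternatives, survives when SP is replaced by WSP (Dasgupta and Maskin 2020). Without independence, they proved the next result under SP (2019, Theorem 6), and Carlstein showed that WSP is again enough.

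\textit{\textbf{Theorem (Carlstein 2020)} With three alternatives, a rule that satisfies P, A, N, and WSP on a rich domain is the Borda Count or Condorcet's Method.}

How far can this replacement of SP by WSP be carried? The closest earlier results concern finitely many voters. Barber\`a, Berga, and Moreno (2010, Corollary 1) show that individual strategy-proofness implies group strategy-proofness when a rule has at most three outcomes. They also study coalitions of bounded size and, like Le Breton and Zaporozhets (2009), give conditions on the domain under which the individual and group notions agree. These notions do not agree in general, and the gap can separate a possibility from an impossibility (see Savaglio and Vannucci 2014). Our question is different, because WSP already excludes joint deviations by voters with different rankings, up to a positive share of the electorate.

We first find the exact number of alternatives up to which small coalitions are enough.

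\textit{\textbf{Theorem 1} Let $|X|\le4$. On every domain, a rule that satisfies P, A, N, and WSP also satisfies SP.}

\textit{\textbf{Theorem 2} Let $|X|\ge5$. There is a rich domain on which, for every real $r\in(0,1)$, some rule satisfies P, A, N, and $r$-SP, but fails $\varepsilon$-SP for every $\varepsilon>r$.}

So, with four alternatives it suffices to exclude arbitrarily small coalitions, while with five it does not suffice to exclude all coalitions of up to $99$ percent. For three alternatives, Theorem 1 is the continuum form of the result of Barber\`a, Berga, and Moreno. For four it has a different source, since it becomes false if N is dropped.

Theorem 2 concerns particular rules. One might still hope that a domain which admits a WSP rule always admits some other rule that satisfies SP. Then every impossibility theorem for SP could be improved in Carlstein's manner. Our main results show that this fails, and that no bound below $1$ on the size of coalitions repairs it for all $X$.

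\textit{\textbf{Theorem 3} For every rational $r\in(0,1)$ there is a rich domain, on some finite set of alternatives, such that:}
\begin{enumerate}
\item \textit{some rule satisfies P, A, N, and $r$-SP;}
\item \textit{for $\varepsilon>r$, no rule satisfies P, A, and $\varepsilon$-SP, whether it is neutral or not.}
\end{enumerate}

\textit{\textbf{Theorem 4} Let $|X|=m\ge6$. There is a rich domain of $m$ rankings on which a rule satisfying P, A, N, and $\varepsilon$-SP exists if and only if}
$$\varepsilon\le\frac{m-5}{m-3}.$$

By Theorem 3, the class of domains that admit a rule satisfying P, A, N, and $\varepsilon$-SP becomes strictly smaller with every increase of $\varepsilon$ in $(0,1]$. By Theorem 4, six rankings of six alternatives already give a domain on which these axioms are compatible with WSP but not with SP. Theorem 1 excludes such a domain for four alternatives. We do not know whether there is one for five.

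Step 0 reduces the arguments to finitely many blocs of voters. Step 1 proves Theorem 1 by examining a smallest manipulating coalition. The four rankings that emerge there give the example of Step 2, which proves Theorem 2. Step 3 attaches copies of that example to a Condorcet cycle, so that whichever alternative a rule selects on the cycle exposes it to a manipulation. This proves Theorems 3 and 4.

\section*{Step 0}

Dasgupta and Maskin, and Carlstein, cut a large deviation into small ones. We use the same idea, arranging that no intermediate profile is tied.

Divide the voters into $n$ \textbf{blocs} of weights $\lambda_1,\dots,\lambda_n$. An \textbf{assignment} gives each bloc a ranking in $U$, and so determines a profile. We call the division an \textbf{electorate} for $F$ if $|\lambda_i-\frac1n|<\frac1{n^2}$ for all $i$ and every assignment gives a generic profile. In an electorate, each bloc weighs less than $2/n$, and the weight $\lambda(B)$ of a set of blocs is within $1/n$ of $|B|/n$. Also, $|B|>|B'|$ implies $\lambda(B)>\lambda(B')$.

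\textit{\textbf{Lemma 1} Electorates exist for every $n$. Given generic profiles $u,u'$, for every sufficiently large $n$ there is an electorate with assignments $(R_i)$ and $(R_i')$ whose winners are $F(u)$ and $F(u')$, such that $R_i\ne R_i'$ only if $u(R_i)>u'(R_i)$.}

\textit{Proof.} Fix an assignment. The map from positive weight vectors to profiles is continuous and open onto the profiles with the corresponding support. So the weights that make this assignment generic form a dense open set. There are finitely many assignments, and hence the weights that make all of them generic are dense. This proves the first claim.

For the second, take a probability distribution $\gamma$ on $U\times U$ with marginals $u,u'$ and with $\gamma(R,R)=\min\{u(R),u'(R)\}$. If $R\ne R'$ and $\gamma(R,R')>0$, then $u(R)>u'(R)$. Approximate $\gamma$ by a distribution with the same support whose values are multiples of $1/n$. This gives two assignments to $n$ equal blocs. By openness, their winners are $F(u)$ and $F(u')$ when $n$ is large. A sufficiently small perturbation of the weights keeps these winners, and can be chosen to give an electorate. \qed

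\textit{\textbf{Lemma 2} Suppose that $F$ satisfies $\varepsilon$-SP, where $\varepsilon>0$.}

\textit{(a) In an electorate with $2/n\le\varepsilon$, let one bloc switch from $R$ to $R'$. The new winner is no better than the old one according to $R$, and no worse according to $R'$.}

\textit{(b) If $u,u'$ are generic and no ranking other than $R$ has less weight in $u'$ than in $u$, then $F(u')$ is no better than $F(u)$ according to $R$.}

\textit{Proof.} If (a) failed, the switch or its reverse would be a manipulation of size less than $\varepsilon$. For (b), take the assignments of Lemma 1 and switch the blocs one at a time. Each of them leaves $R$, so (a) gives the claim. \qed

We will often use (a) without comment, always switching blocs one at a time. In particular, \emph{the winner stays when a bloc switches to a ranking that puts it first, or leaves a ranking that puts it last}. Also, a switch can change the winner from one alternative to another only if the two rankings disagree about that pair.

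\section*{Step 1}

We prove Theorem 1. Let $|X|\le4$, and suppose that $F$ satisfies P, A, N, and $\varepsilon$-SP for some $\varepsilon>0$, but not SP. By Lemma 1, some set of blocs can manipulate in an electorate with $n=2s+1\ge8/\varepsilon$ blocs. A set of blocs weighs more than $\frac12$ exactly when it has at least $s+1$ members; we call it a majority.

\textbf{1.I A smallest coalition.} Among all manipulations in this electorate, choose one whose coalition $C$ has the fewest blocs. Then $|C|\ge5$. Say that it changes the winner from $x$ to $y$, and call the initial assignment truthful. Minimality gives:

(M) If the blocs outside $C$ and at least one member of $C$ are truthful, then $y$ does not win.

For $S\subseteq C$, let $g(S)$ be the winner when just the members of $S$ use their false reports. If $S$ is nonempty and proper, then $g(S)\ne y$ by (M). Also $g(S)\neq x$, since otherwise $C\setminus S$ could manipulate from that assignment. So Lemma 2(a) shows that the true ranking of each $i\in C$ has
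$$g(C\setminus\{i\})\succ y\succ x\succ g(\{i\}).$$
This needs four alternatives, which settles the case $|X|\le3$. Now let $X=\{x,y,z,w\}$. Each member of $C$ has one of the true rankings
$$Z=zyxw,\qquad W=wyxz.$$
Split $C$ accordingly into $C_Z$ and $C_W$. Both parts are nonempty, because blocs that share a ranking cannot gain by leaving it. Applying Lemma 2(a) to the false reports as well, we have:
$$\begin{array}{c|ccc}
 & g(\{i\}) & g(C\setminus\{i\}) & \text{false report of } i\\ \hline
i\in C_Z & w & z & w\succ x\text{ and }y\succ z\\
i\in C_W & z & w & z\succ x\text{ and }y\succ w
\end{array}\eqno(A1)$$
This holds for \emph{every} choice of reports by which $C$ obtains $y$.

\textbf{1.II Some ranking puts $y$ first.} Suppose not. By (A1), the false reports of $C_Z$ put $w$ first. Starting from the manipulated assignment, switch such a report to $W$. The new winner is $w$ or $y$, and it cannot be $w$, so $y$ stays. Likewise, $y$ stays when the false reports of $C_W$ are switched to $Z$. The resulting profile differs from the truthful one only by a transfer of weight from $Z$ to $W$, or from $W$ to $Z$. Both rankings prefer $y$ to $x$, which contradicts Lemma 2(b).

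So $U$ contains a ranking with $y$ first. The coalition still obtains $y$ if all of its members report such a ranking. By (A1), \emph{every ranking in $U$ with $y$ first has $x$ last}. Exchanging the names $z$ and $w$ if necessary, we may assume that $U$ contains
$$V=yzwx,$$
and that all false reports are $V$.

Fix $j\in C_W$. We have $g(\{j\})=z$, and further switches to $V$ can lead only to $y$ or $z$. By (M), $g(S)=z$ for every proper subset $S$ containing $j$. A second member $j'$ of $C_W$ would have $g(C\setminus\{j'\})=w$, so there is none. Since $Z$ puts $w$ last, we conclude that $C_W=\{j\}$ and
$$g(S)=\begin{cases}z&\text{if }j\in S,\\ w&\text{if }j\notin S,\end{cases}\qquad \varnothing\ne S\subsetneq C.\eqno(A2)$$

\textbf{1.III Consequences of Neutrality.} The following statements concern arbitrary assignments.

\textbf{1.III.1} \emph{If only $Z$ and $V$ are reported, the first choice of the majority wins.} By P, the winner is $y$ or $z$. Suppose that $Z$ has a majority and $y$ wins. The permutation $(y\,z)(x\,w)$ exchanges $Z$ and $V$, so by N, exchanging all reports makes $z$ win. The net transfer is from $Z$ to $V$, contradicting Lemma 2(b). A majority for $V$ is handled by N.

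\textbf{1.III.2} \emph{If one of $y,z$ wins, a majority prefers it to the other.} Suppose that $y$ wins. Switch the blocs that prefer $y$ to $z$ to $V$, and then the others to $Z$. The first switches keep $y$. The later ones could change the winner only to $z$, which the switching bloc would prefer, so they keep $y$ too. Now apply 1.III.1. The argument for $z$ is symmetric.

\textbf{1.III.3} \emph{If only $Z$ and $W$ are reported, the first choice of the majority wins.} Suppose that $Z$ has a majority. Then P excludes $x$, and 1.III.2 excludes $y$. The argument of 1.III.1, with the permutation $(z\,w)$, excludes $w$. So $z$ wins. A majority for $W$ is handled by N.

\textbf{1.III.4} \emph{If the blocs reporting $Z$ or $V$ form a majority, then $y$ or $z$ wins.} Let these blocs report $Z$ and all others report $W$, so that $z$ wins. Since $W$ puts $z$ last, $z$ stays when the others return to their reports. Switches from $Z$ to $V$ then leave the winner in $\{y,z\}$.

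\textbf{1.IV Some ranking puts $x$ first and $w$ second.} Suppose first that no ranking in $U$ puts $x$ first. Start from the truthful assignment. Blocs with $y$ first have $x$ last, so $x$ stays when they switch to $Z$. Next, switch the blocs with $z$ first to $Z$, and those with $w$ first to $W$. Each such switch keeps the winner in $\{x,y\}$: the new ranking excludes its last alternative, and the old ranking excludes its first. The final assignment contradicts 1.III.3.

So let $T\in U$ put $x$ first. Partition $C_Z$ into a set $A$ of two blocs, a single bloc $i$, and a nonempty set $D$. Write $\phi(R_1,R_2,R_3,R_4)$ for the winner when $A,i,D,j$ report these four rankings and the blocs outside $C$ are truthful.

By (A2), $\phi(Z,Z,V,W)=w$. Since $Z$ puts $w$ last, $\phi(T,Z,V,W)=w$. Switching $j$ to $V$ cannot give $x$, which $V$ puts last, and cannot give $y$, by (M). So $\phi(T,Z,V,V)$ is $z$ or $w$.

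If it is $z$, then $\phi(T,Z,Z,Z)=z$. From that profile, transfer weight $\lambda_j$ from $T$ to $W$, and weight $\lambda(A)-\lambda_j>0$ from $T$ to $Z$. This gives the truthful profile, where $x$ wins, and contradicts Lemma 2(b). Therefore $\phi(T,Z,V,V)=w$. As $Z$ puts $w$ last, also $\phi(T,V,V,V)=w$. Compare these with
$$\phi(Z,Z,V,V)=z,\qquad \phi(V,V,V,V)=y.$$
By Lemma 2(a), $T$ prefers $w$ to both $z$ and $y$. So $T$ is $xwyz$ or $xwzy$.

\textbf{1.V The contradiction.} From now on only $T,Z,W,V$ are reported. We have:

(A3) If the blocs reporting $T$ or $W$ form a majority, then $x$ or $w$ wins.

Indeed, $w$ wins when these blocs report $W$ and the others report $Z$. Switches from $Z$ to $V$ keep $w$, and switches from $W$ to $T$ then keep the winner in $\{x,w\}$.

\textbf{Case 1.V.1} $T=xwyz$. From the truthful assignment, switch every bloc except $j$ to $T$. Then $x$ still wins. Now switch $s$ of these blocs to $Z$. By (A3) the winner remains in $\{x,w\}$, and $Z$ prefers $x$ to $w$, so it remains $x$. If $j$ now switches from $W$ to $V$, then $y$ or $z$ wins by 1.III.4. Only $s$ blocs prefer $z$ to $y$, so $y$ wins by 1.III.2. The single bloc $j$ has gained, contradicting $\varepsilon$-SP.

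\textbf{Case 1.V.2} $T=xwzy$. If a majority reports $V$ and the rest report $T$, then $y$ wins by 1.III.4 and 1.III.2. The permutation $(x\,y)(z\,w)$ exchanges $T$ and $V$. So $x$ wins if a majority reports $T$ and the rest report $V$. Since $V$ puts $x$ last, $x$ wins whenever a majority reports $T$.

Let $s$ blocs report $T$, one report $Z$, one report $W$, and $s-1$ report $V$. By (A3), $x$ or $w$ wins. If $w$ won, it would stay when the $Z$ bloc switched to $T$, although $T$ would then have a majority. So $x$ wins. If the $Z$ bloc and the $W$ bloc both switch to $V$, then $y$ wins and both gain. This contradicts $\varepsilon$-SP.

This concludes \textbf{Step 1} and the proof of Theorem 1.

\section*{Step 2}

We prove Theorem 2. For five alternatives, take the rich domain
$$\begin{array}{cccc}
T&Z&W&V\\ \hline
x&z&w&y\\
w&y&y&z\\
y&x&x&w\\
z&e&z&x\\
e&w&e&e
\end{array}$$
If there are more alternatives, insert them between the fourth and fifth rows, in the same order in every column. The domain stays rich. Put $c=(1-r)/2$, and define
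$$F(u)=\begin{cases}
x&\text{if }u(T)+u(W)>c\text{ and }u(W)+u(V)<c,\\
w&\text{if }u(T)+u(W)>c\text{ and }u(W)+u(V)>c,\\
z&\text{if }u(T)+u(W)<c\text{ and }u(Z)>0,\\
y&\text{if }u(T)+u(W)<c\text{ and }u(Z)=0.
\end{cases}$$
All other profiles are ties. Since $0<c<1$, this meets our convention on ties.

\textbf{2.I Pareto.} If $x$, $z$, or $y$ wins, then $T$, $Z$, or $V$, respectively, has positive weight, so the winner is somebody's first choice. If $w$ wins, then either $W$ has positive weight, or both $T$ and $V$ do. No alternative is above $w$ in both $T$ and $V$. So P holds.

\textbf{2.II Neutrality.} For rankings $R\ne S$, read down $S$ and record the position of each alternative in $R$. This pattern is unchanged if the same permutation of $X$ is applied to both rankings. With five alternatives the patterns are:
$$\begin{array}{c|cccc}
R\backslash S&T&Z&W&V\\ \hline
T& &43152&23145&34215\\
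Z&35214& &52314&21534\\
W&31245&42351& &24135\\
V&43125&21453&31425&
\end{array}$$
They are all different, and they remain different after the insertion of common rows. So a permutation that carries two different rankings of the domain into the domain is the identity. For a profile with only one ranking in its support, N follows from P.

\textbf{2.III Manipulations.} For each of the pairs $(x,z)$, $(w,z)$, and $(w,y)$, the rankings that prefer the first alternative are exactly $T$ and $W$. A coalition that wants the first cannot raise $u(T)+u(W)$, and one that wants the second cannot lower it. So there is no manipulation in either direction within these pairs. The same reasoning applies to $(w,x)$, using $u(W)+u(V)$, and to $(z,y)$, using $u(Z)$. Only $T$ prefers $x$ to $y$, and its voters cannot raise $u(T)+u(W)$. So every manipulation goes from $x$ to $y$.

When $x$ wins, $V$ has weight less than $c$. When $y$ wins, $V$ has weight greater than $1-c$. Hence every manipulation has size greater than $1-2c=r$.

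Finally, for small $\eta>0$, the winner is $x$ at the profile
$$\begin{array}{cccc}
c-\eta&r+2\eta&2\eta&c-3\eta\\ \hline
T&Z&W&V
\end{array}$$
If the $Z$ voters and the $W$ voters all report $V$, then $y$ wins. This is a manipulation of size $r+4\eta$.

This concludes \textbf{Step 2} and the proof of Theorem 2. The alternative $e$ was needed only in 2.II. Deleting it from the five-alternative example shows that N cannot be dropped from Theorem 1.

\section*{Step 3}

We prove Theorems 3 and 4. Write the given rational number as
$$r=1-\frac{\ell+1}{k},\qquad 1\le\ell\le k-2.$$

\textbf{3.I The domain.} Take $3k$ alternatives $x_a,y_a,z_a$, with indices modulo $k$. Let $L=\{x_0,\dots,x_{k-1}\}$, and let $C_b=x_bx_{b+1}\cdots x_{b-1}$ be the rankings of a Condorcet cycle on $L$. The domain $U$ consists of the following $k(\ell+3)$ rankings:
\begin{align*}
T_b&=C_b\ \cdots\\
Z_a&=z_a\,y_a\,C_a\ \cdots\\
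V_{a,b}&=y_a\,z_a\,C_b\ \cdots&&(b=a+1,\dots,a+\ell)\\
W_a&=x_{a+1}x_{a+2}\cdots x_{a-1}\,y_a\,x_a\,z_a\ \cdots
\end{align*}
In each case the unlisted alternatives come last, in the order inherited from $y_0z_0y_1z_1\cdots y_{k-1}z_{k-1}$. Note that $W_a$ orders $L$ as $C_{a+1}$ does.

We first prove Theorem 3 on $U$ without regard to N or richness. These are supplied in 3.IV.

\textbf{3.II A rule that satisfies P, A, and $r$-SP.} Let $\pi_b$ be the total weight of the rankings that order $L$ as $C_b$ does. Let $s_a$ be the total weight of $Z_a$ and the rankings $V_{a,b}$. Since $k\ge3$, at most one $s_a$ exceeds $1-\frac1k$. Define $F$ as follows:
\begin{itemize}
\item If $s_a>1-\frac1k$, then $z_a$ wins when $u(Z_a)>0$, and $y_a$ wins when $u(Z_a)=0$.
\item If every $s_a$ is less than $1-\frac1k$, apply the Borda Count to the rankings restricted to $L$.
\end{itemize}
Borda ties and all remaining profiles are ties.

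The Borda score of $x_a$ minus that of $x_{a+1}$ is $(1-\pi_{a+1})-(k-1)\pi_{a+1}=1-k\pi_{a+1}$. So $x_a$ has a higher score than $x_{a+j}$, for $1\le j\le k-1$, exactly when
$$\pi_{a+1}+\dots+\pi_{a+j}<\frac jk.\eqno(B1)$$
In particular, a tie requires some set of rankings to have total weight in $\{\frac1k,\dots,\frac{k-1}k\}$, and $F$ meets our convention on ties.

\textbf{3.II.1 Pareto.} If $y_a$ or $z_a$ wins, it is somebody's first choice. Suppose that $x_a$ wins. By (B1), $\pi_a>\frac1k$, so no member of $L$ dominates $x_a$. The voters who prefer $y_c$ or $z_c$ to $x_a$ are counted in $s_c$ or report $W_a$. Their weight is at most $s_c+\pi_{a+1}<1$. So P holds.

\textbf{3.II.2 Manipulations.} Suppose that $y_a$ or $z_a$ wins. The voters counted in $s_a$ will not help to obtain an alternative outside this pair. Without their help $s_a$ cannot fall, so no such alternative can be obtained. Within the pair, $Z_a$ is the only ranking that prefers $z_a$. Its voters are absent when $y_a$ wins, and they will not move when $z_a$ wins.

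Now suppose that $x_a$ wins. The left side of (B1) is exactly the weight of the voters who prefer $x_{a+j}$ to $x_a$. They cannot raise it, so they cannot obtain $x_{a+j}$. (The non-manipulability of the Borda Count on a cycle is known; see Barbie, Puppe, and Tasn\'adi 2006.) If the target is $z_c$, or $y_c$ with $c\ne a$, then all members of the coalition are already counted in $s_c$, and they cannot raise it.

The only remaining target is $y_a$. When $x_a$ wins, the rankings $V_{a,b}$ have total weight less than $\ell/k$, by (B1). When $y_a$ wins, they have total weight greater than $1-\frac1k$. So every manipulation has size greater than $r$.

\textbf{3.III No rule does better.} Suppose that a rule $G$ on $U$ satisfies P, A, and $\varepsilon$-SP, where $\varepsilon>r$. Take an electorate for $G$ in which $n$ is a multiple of $k$, $n\ge2k$, and $r+\frac{10}n<\varepsilon$. Divide the blocs into classes $S_0,\dots,S_{k-1}$ of $n/k$ blocs each, and let $S_b$ report $T_b$. By P, some $x_a$ wins.

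From now on we use only the rankings $T_b,Z_a,V_{a,b},W_a$ for this $a$. Shift the indices so that $a=0$, and write $x,y,z,Z,V_b,W$ for $x_0,y_0,z_0,Z_0,V_{0,b},W_0$. All of these rankings put every alternative outside $L\cup\{y,z\}$ below $x_1$. So the winner always lies in $L\cup\{y,z\}$, and the order of the other alternatives plays no role. On this set the rankings are
$$T_b=C_b\,y\,z,\qquad W=x_1\cdots x_{k-1}\,y\,x\,z,\qquad Z=z\,y\,C_0,\qquad V_b=y\,z\,C_b.$$

Merge $S_{\ell+1},\dots,S_{k-1}$ into $S_0$, and switch their reports to $T_0$. Since $T_0$ puts $x$ first, we still have:

(B2) The winner is $x$ when $S_b$ reports $T_b$ for $b=0,\dots,\ell$.

The classes now satisfy $\lambda(S_0)-\lambda(S_1)<r+\frac2n$.

Call a set $B$ of blocs \textbf{strong} if the winner lies in $L$ when $B$ reports $T_1$ and all other blocs report $V_1$. By P, the set of all blocs is strong and the empty set is not. Since $T_1$ puts $L$ on top, Lemma 2(b) gives:

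(B3) A set that weighs at least as much as a strong set is strong.

\textbf{3.III.1} \emph{In any assignment of the rankings above, the winner lies in $L$ if and only if the blocs that report $W$ or one of the $T_b$ form a strong set.}

Switch every $T_b$ to $T_1$, and switch $Z$ and every $V_b$ to $V_1$. In each switch, the two rankings agree on all comparisons between $L$ and $\{y,z\}$. So the winner does not pass from one of these sets to the other. Next switch every $W$ to $T_1$. This could change the winner only from $y$ to $x$. But all reports now put $x_1$ above $x$, so P excludes $x$. We have reached the assignment that defines strength.

\textbf{3.III.2} \emph{Suppose that, for each $b$, every bloc of $S_b$ reports a ranking that orders $L$ as $C_b$ does. If the winner lies in $L$, it is $x$.}

Start from (B2) and switch the blocs to their given reports. The set of blocs that report $W$ or some $T_b$ can only shrink, and its final value is strong. By (B3) and 3.III.1, the winner lies in $L$ throughout. No switch changes the order of $L$, so no switch changes the winner.

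\textbf{3.III.3} \emph{The class $S_1$ is not strong.}

Let $S_0$ report $Z$, let $S_1$ report $W$, and let $S_b$ report $V_b$ for $2\le b\le\ell$. If $S_1$ were strong, $x$ would win by 3.III.1 and 3.III.2. But everybody prefers $y$ to $x$.

\textbf{3.III.4 The manipulation.} Let $D$ consist of two blocs of $S_1$. List all other blocs, beginning with those of $S_0$. Let $B$ be the longest initial segment of this list that is not strong. Then $B\cup D$ is strong. Indeed, either it contains every bloc, or it outweighs the next initial segment and (B3) applies. By (B3) and 3.III.3,
$$\lambda(B)+\lambda(D)>\lambda(S_1).\eqno(B4)$$

Take the following true preferences:
$$\begin{array}{cccc}
B\cap S_b&D&S_0\setminus B&S_b\setminus(B\cup D),\ b\ge1\\ \hline
T_b&W&Z&V_b
\end{array}$$
Since $B\cup D$ is strong, $x$ wins by 3.III.1 and 3.III.2. All members of the coalition $K=D\cup(S_0\setminus B)$ prefer $y$ to $x$. Let them report $V_1$. Since $B$ is not strong, the winner is now $y$ or $z$. Every report puts $y$ above $z$, so $y$ wins.

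If $S_0\subseteq B$, then $\lambda(K)=\lambda(D)<\frac4n<\varepsilon$. Otherwise $B\subseteq S_0$, and (B4) gives
$$\lambda(K)=\lambda(D)+\lambda(S_0)-\lambda(B)<\lambda(S_0)-\lambda(S_1)+2\lambda(D)<r+\frac{10}n<\varepsilon.$$
This contradicts $\varepsilon$-SP.

\textbf{3.IV Neutrality and richness.} As in Step 2, we add alternatives that never win, in order to remove accidental symmetries. We use the standard parabola construction of a Sidon set, which goes back to Erd\H{o}s and Tur\'an (1941).

Choose $d$ with $3^d\ge|U|$, and give each $R\in U$ its own element $t_R$ of the field $\mathbb F_{3^d}$. The additive group $\mathbb F_{3^d}^2\cong(\mathbb Z/3\mathbb Z)^{2d}$ acts faithfully on $6d$ new alternatives by rotating $2d$ disjoint triples. Put $g_R=(t_R,t_R^2)$. Choose a ranking $E$ of the new alternatives whose last entry does not have the same image under all the $g_R$. Append $g_RE$ to the bottom of each $R$. No alternative is always first or always last, and none is first in one ranking and last in another. So the extended domain is rich.

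Suppose that $\sigma$ carries two different extended rankings $R,S$ to extended rankings $R',S'$. Its action on the new alternatives shows that $g_{R'}-g_R=g_{S'}-g_S$. Writing $\delta=t_{R'}-t_R=t_{S'}-t_S$, we get
$$\delta(2t_R+\delta)=\delta(2t_S+\delta).$$
As $t_R\ne t_S$, this forces $\delta=0$. Thus $R'=R$, and $\sigma$ is the identity. So P implies N on the extended domain.

The new alternatives lie below all of the old ones. Hence the rule of 3.II still satisfies P and $r$-SP, and 3.III applies without change. This proves Theorem 3.

\textbf{3.V A smaller domain.} If the competing rules must satisfy N, one pair $y,z$ is enough. Let $k=m-3\ge3$ and $\ell=1$, so that $r=\frac{m-5}{m-3}$. On $L\cup\{y,z,e\}$, take the $m$ rankings
\begin{align*}
T_b&=C_b\,y\,z\,e,& Z&=z\,y\,C_0\,e,\\
W&=x_1\cdots x_{k-1}\,y\,x_0\,z\,e,& V&=y\,z\,x_1\cdots x_{k-1}\,e\,x_0.
\end{align*}
The rankings $Z$ and $V$ show that this domain is rich.

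\textbf{3.V.1 Impossibility for $\varepsilon>r$.} Let $G$ satisfy P, A, N, and $\varepsilon$-SP. Begin as in 3.III, so that some $x_a$ wins when each $S_b$ reports $T_b$. By N, $x_0$ wins when each $S_b$ reports $T_{b-a}$. After renumbering the classes, we may therefore assume that $a=0$. Every ranking puts $e$ below $x_1$, and on the other alternatives the rankings are those used in 3.III, with $V_1=V$. So the rest of 3.III gives a contradiction.

\textbf{3.V.2 Possibility for $\varepsilon\le r$.} Use the rule of 3.II, reading $Z,W,V$ as $Z_0,W_0,V_{0,1}$. The winner lies in $L\cup\{y,z\}$, where preferences are unchanged, so $r$-SP holds. The alternative $e$ can dominate another only if everybody reports $V$, and then $y$ wins. So P holds as well.

It remains to check N for profiles with at least two rankings in their support. Let $\sigma$ be a permutation other than the identity that carries the support into the domain, and let $R\neq S$ be any two rankings of the support. Note that $\sigma$ fixes no ranking.

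\textbf{Case 3.V.2.1} $\sigma(e)\ne e$. Every ranking but $V$ puts $e$ last. So $V$ is one of $R,\sigma R$, and also one of $S,\sigma S$. We may assume that $R=V$ and $\sigma S=V$. Since $\sigma V$ ends in $e$, we have $\sigma(x_0)=e$. Then $S$ puts $x_0$ next to last, and there is no such ranking.

So $\sigma$ fixes $e$. It therefore preserves the position of $e$, and none of $R,S,\sigma R,\sigma S$ is $V$.

\textbf{Case 3.V.2.2} $\sigma(z)\ne z$. Every remaining ranking but $Z$ puts $z$ in position $k+2$. As before, we may assume that $R=Z$ and $\sigma S=Z$. Then $\sigma(x_{k-1})=z$, so $S$ begins with $x_{k-1}$, and $S=T_{k-1}$. From $\sigma T_{k-1}=Z$ we get $\sigma(z)=x_{k-1}$ and $\sigma(x_0)=y$. Thus $\sigma Z$ has $x_{k-1}$ first and $y$ third, and there is no such ranking.

So $\sigma$ fixes $z$, and none of the four rankings is $Z$.

\textbf{Case 3.V.2.3} $\sigma(y)\ne y$. Every remaining ranking but $W$ puts $y$ in position $k+1$. We may assume that $R=W$ and $\sigma S=W$. Then $\sigma(x_0)=y$, so $S$ has $x_0$ in position $k$. Hence $S=T_1$, and $\sigma$ is the transposition $(x_0\,y)$. As $R,S$ were arbitrary, the support is $\{W,T_1\}$. The winner at every such profile is $x_1$, which $\sigma$ fixes, so N holds.

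\textbf{Case 3.V.2.4} $\sigma(y)=y$. Then the support and its image contain only rankings $T_b$, and $\sigma$ rotates $L$. On these profiles the rule is the Borda Count on $L$, which is neutral.

This proves Theorem 4 and concludes \textbf{Step 3}.

\section*{References}
{\small
Barber\`a, Salvador, Dolors Berga, and Bernardo Moreno. 2010. ``Individual versus group strategy-proofness: When do they coincide?'' \textit{Journal of Economic Theory.} 145:1648--1674.

Barbie, Martin, Clemens Puppe, and Attila Tasn\'adi. 2006. ``Non-manipulable domains for the Borda count.'' \textit{Economic Theory.} 27(2):411--430.

Carlstein, Anne Elizabeth. 2020. ``Exploring Weak Strategy-Proofness in Voting Theory.'' Senior thesis, Harvard University. arXiv:2005.07521.

Dasgupta, Partha and Eric Maskin. 2019. ``Elections and Strategic Voting: Condorcet and Borda.'' Working Paper.

Dasgupta, Partha and Eric Maskin. 2020. ``Strategy-Proofness, Independence of Irrelevant Alternatives, and Majority Rule.'' \textit{American Economic Review: Insights.} 2(4):459--474.

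Erd\H{o}s, Paul and P\'al Tur\'an. 1941. ``On a problem of Sidon in additive number theory, and on some related problems.'' \textit{Journal of the London Mathematical Society.} 16:212--215.

Le Breton, Michel and Vera Zaporozhets. 2009. ``On the equivalence of coalitional and individual strategy-proofness properties.'' \textit{Social Choice and Welfare.} 33:287--309.

Savaglio, Ernesto and Stefano Vannucci. 2014. ``Strategy-proofness and single-peakedness in bounded distributive lattices.'' arXiv:1406.5120.
}

\end{document}
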